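# A short proof of the MIP reformulation of the probabilistic set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The probabilistic set covering problem (PSC) is $\min\{cx \mid \mathbb{P}(Ax\ge\xi)\ge p,\ x\in\{0,1\}^N\}$, with a 0-1 matrix $A$, a random 0-1 vector $\xi$ and $p\in(0,1]$. Saxena, Goyal and Lejeune reformulated (PSC) as a mixed integer program when $\xi$ consists of mutually independent blocks. We prove their theorem by eliminating the auxiliary variables. This one computation gives both directions of the equivalence, and it also gives their result that the auxiliary binary variables may be taken continuous. We then prove their separation theorem for polarity cuts without the lemma on dimension and facets that supported it.

**Keywords** Probabilistic programming · Set covering · Mixed integer programming · Cutting planes

**Mathematics Subject Classification** 90C15 · 90C10

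## 1 Introduction

The subject of this note is the problem

$$
\begin{aligned}
\min\quad & cx\\
\text{s.t.}\quad & \mathbb{P}(Ax\ge \xi)\ge p\\
& x\in\{0,1\}^N.
\end{aligned}
\tag{PSC}
$$

Here $A$ is a 0-1 matrix with rows $M$ and columns $N$, $c\in\mathbb{R}^N$, $p\in(0,1]$, and $\xi$ is a random vector in $\{0,1\}^M$. The rows are partitioned into blocks $M_1,\dots,M_L$, and the corresponding subvectors $\xi^1,\dots,\xi^L$ are assumed mutually independent. The distribution within a block is arbitrary, and $L=1$ is allowed.

Beraldi and Ruszczyński [2] solved (PSC) by enumerating the $p$-efficient points introduced by Prékopa [6]. Saxena, Goyal and Lejeune [9] replaced this enumeration by a single mixed integer program. Their main theorem [9, Theorem 2.2] states that this program is equivalent to (PSC). They strengthened the program with polarity cuts, which are closely related to a construction of Sen [11]. Later work includes a separation algorithm for its constraints by Saxena [8] and a Benders decomposition of scenario formulations by Lv, Chen, Chen and Dai [5].

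The proof of the main theorem in [9] has two halves. One constructs auxiliary variables $(z,\eta)$ and checks the constraints in three cases. The other recovers the probabilistic constraint, using an argument by contradiction. A separate proposition, with its own proof, then removes the integrality of $z$. We do all three jobs at once: we give $z$ its largest value, discard the constraints that this makes redundant, and read off the condition for $\eta$ to exist.

The original proof is already elementary, and we use no new tool. The coverage vector and the distinction between zero and positive sums both occur in it. Raising $z$ is the idea behind [9, Proposition 2.3], and it is also used in [5, Proposition 2.2]. Constraints that are switched off away from a given binary point go back to the canonical cuts of Balas and Jeroslow [1] and the optimality cuts of Laporte and Louveaux [4]. Our contribution is the order of the steps, which makes a separate converse and a separate rounding argument unnecessary. We know of no shorter proof, although we have seen only the abstracts of [8] and of the working paper [10].

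Section 2 proves the main theorem. Section 3 applies the same idea of raising $z$ to the other theorem of [9], on polarity cuts. Section 4 concludes. No result of [9] is used in either proof.

## 2 MIP formulation

Vectors are compared componentwise, $e$ is the all-ones vector, and $z^t$ is the part of $z$ indexed by $M_t$. For $v\in\{0,1\}^{M_t}$ let $F_t(v)=\mathbb{P}(\xi^t\le v)$. This function is nondecreasing, and $F_t(e)=1$.

**Definition 2.1** ([6, 9]) The *$p$-efficient* points of $F_t$ are the minimal binary vectors with $F_t\ge p$. The *$p$-inefficient* points are the maximal binary vectors with $F_t<p$. Let $S_t$ be the set of binary vectors that are greater than or equal to some $p$-efficient point, and let $I_t$ be the set of $p$-inefficient points.

Each element of a finite ordered set lies above a minimal element and below a maximal one. Since $F_t$ is nondecreasing, for binary $w$ the definition therefore says

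$$
F_t(w)\ge p\iff w\in S_t\iff \text{no } v\in I_t \text{ satisfies } v\ge w. \tag{2.1}
$$

The formulation of [9] is

$$
\begin{array}{rll}
\displaystyle\min_{(x,z,\eta)} & cx\\[2pt]
\text{s.t.} & Ax\ge z\\[2pt]
& \sum_{t=1}^L\eta_t\ge\ln p\\[2pt]
& \eta_t\le(\ln F_t(v))\Big(1-\sum_{i\in M_t,\,v_i=0}z_i\Big) & \forall v\in S_t,\ \forall t\qquad\text{(a)}\\[2pt]
& 1\le\sum_{i\in M_t,\,v_i=0}z_i & \forall v\in I_t,\ \forall t\qquad\text{(b)}\\[2pt]
& x\in\{0,1\}^N,\quad z\in\{0,1\}^M,\quad \eta\in\mathbb{R}^L.
\end{array}
\tag{MIP1}
$$

Let (MIP1′) be the same program with $z\in[0,1]^M$. The next statement contains Theorem 2.2 and Proposition 2.3 of [9].

**Theorem 2.2** *Suppose that $\xi^1,\dots,\xi^L$ are mutually independent. A vector $x\in\{0,1\}^N$ is feasible for* (PSC) *if and only if it extends to a feasible solution $(x,z,\eta)$ of* (MIP1). *The same holds for* (MIP1′). *Hence the three problems have the same optimal value and the same optimal vectors $x$.*

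*Proof* Let $u=\min(Ax,e)$ be the 0-1 vector of rows covered by $x$. Both programs require $z\le u$ and allow $z=u$. Raising $z$ only relaxes (a) and (b), because $\ln F_t\le0$. So we may fix $z=u$.

The sum in the constraint indexed by $v$ is now $0$ if $v\ge u^t$, and at least $1$ otherwise. Discard the constraints of the second kind: they all follow from (a) for $v=e$, which reads $\eta_t\le0$. What remains of block $t$ is

$$
\text{no } v\ge u^t \text{ lies in } I_t,
\qquad\quad
\eta_t\le\ln F_t(v)\ \text{ for all } v\ge u^t \text{ in } S_t .
$$

By (2.1) and the monotonicity of $F_t$, this says exactly that $F_t(u^t)\ge p$ and $\eta_t\le\ln F_t(u^t)$.

Thus $\eta$ can be chosen with $\sum_t\eta_t\ge\ln p$ if and only if the numbers $F_t(u^t)$ and their product are all at least $p$. The product is at most each of its factors, and it equals $\mathbb{P}(\xi\le u)=\mathbb{P}(\xi\le Ax)$ because the blocks are independent and $\xi$ is binary. □

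We add two remarks. First, the theorem identifies the feasible vectors $x$. It therefore remains true with any objective in $x$ and any further constraints on $x$.

Second, the independence hypothesis in [9] is worded for pairs of blocks, but the proof there uses the product formula, as ours does. Pairwise independence alone would not suffice. Take $A$ to be the $3\times3$ identity matrix, three blocks of size one, $p=1/4$, and $\xi$ uniform on the four vectors with an even number of ones. Then $x=0$ is feasible for (PSC), whereas (MIP1) would require $\ln\frac14\le3\ln\frac12$.

The five-row example of [9, Section 2] shows the proof at work. There $p=0.8$, and (a) and (b) comprise ten constraints. For $x=(0,0,1,0,1)$ we have $u=(0,1,1,1,1)$. Eight constraints are discarded, leaving $\eta_1\le-0.02212$ and $\eta_1\le0$. These are compatible with $\eta_1\ge\ln0.8$, so $x$ is feasible. For $x=(1,0,1,0,0)$ the vector $u=(1,1,1,0,1)$ is $p$-inefficient. Its constraint reads $1\le0$, so $x$ is infeasible.

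## 3 Polarity cuts

Polarity cuts are generated for one block at a time, so in this section we take $L=1$ and drop the index $t$. Put

$$
Q=\{(z,\eta)\mid z\in S,\ \eta\le\ln F(z)\},\qquad P=\operatorname{clconv}Q,
$$

and let $J$ be the set of $i\in M$ such that $z_i=1$ for every $z\in S$. For a point $(\hat z,\hat\eta)$, the separation program of [9] is

$$
\begin{array}{rl}
\displaystyle\min_{(\alpha,\beta,\Delta)} & \alpha\hat z-\beta\hat\eta-\Delta\\[2pt]
\text{s.t.} & \alpha z-\beta\ln F(z)\ge\Delta\quad\forall z\in S\\[2pt]
& \sum_{i\in M\setminus J}\alpha_i+\beta=1\\[2pt]
& \alpha\ge0,\quad\beta\ge0,\quad\alpha_i=0\ \ \forall i\in J.
\end{array}
\tag{3.1}
$$

It has an optimal solution, since $(0,1,0)$ is feasible, $(\alpha,\beta)$ lies in a simplex, and $\Delta\le\alpha e$.

The following is Theorem 3.2 of [9]. The proof there first finds the dimension of $P$, shows which upper bounds define facets, and determines the signs of the coefficients of the other facets. We need only the fact that a point outside a closed convex set violates some linear inequality valid for that set [7, Theorem 11.5].

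**Theorem 3.1** *Let $0\le\hat z\le e$ and $\hat\eta\in\mathbb{R}$, and suppose that $\sum_{i:\,v_i=0}\hat z_i\ge1$ for all $v\in I$. Then $(\hat z,\hat\eta)\in P$ if and only if the optimal value of* (3.1) *is nonnegative. Every feasible solution of* (3.1) *with negative objective value gives an inequality $\alpha z-\beta\eta\ge\Delta$ that is valid for $P$ and violated by $(\hat z,\hat\eta)$.*

*Proof* A feasible solution of (3.1) has $\beta\ge0$, so its inequality holds on $Q$ and hence on $P$. Its objective value is the slack of this inequality at $(\hat z,\hat\eta)$. It remains to find a feasible solution of negative value when $(\hat z,\hat\eta)\notin P$.

Take any inequality $\alpha z-\beta\eta\ge\Delta$ that is valid for $P$ and violated by $(\hat z,\hat\eta)$. Since $\eta$ is unbounded below on $Q$, we have $\beta\ge0$. In this inequality, replace $z_i$ by the constant $1$ whenever $\alpha_i<0$ or $i\in J$.

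The inequality stays valid, because raising coordinates of $z$ to $1$ maps $Q$ into itself. It stays violated, because $\alpha_i\le\alpha_i\hat z_i$ for each replaced coordinate. For $\alpha_i<0$ this follows from $\hat z_i\le1$. For $i\in J$, the binary vector whose only zero is at $i$ belongs to $I$, which forces $\hat z_i=1$.

The new coefficients $(\alpha,\beta)$ are nonnegative, and $\alpha$ vanishes on $J$. They are not all zero, since the inequality holds at $(e,0)$ and fails at $(\hat z,\hat\eta)$. Dividing the inequality by their sum gives the required solution of (3.1). □

It is classical that valid inequalities of monotone 0-1 sets can be restricted to coefficients of one sign; see Hammer, Johnson and Peled [3]. The substitution above applies that idea directly to a separating inequality, and so it replaces all of [9, Lemma 3.1] in the proof of the theorem.

## 4 Concluding remarks

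Both theorems of [9] come from the fact that covering an additional row never lowers the probability of meeting the demand. In Section 2 this lets us fix $z$, after which the constraints of each block reduce to the probability of that block. In Section 3 it lets us remove unwanted coefficients from a separating inequality. The results are due to Saxena, Goyal and Lejeune, and only the proofs have been changed.
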